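\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem*{fact}{Fact}
\newtheorem*{lemma}{Lemma}
\newtheorem*{chain}{Chain Lemma}
\newtheorem*{continuity}{Continuity Lemma}
\newtheorem*{encoding}{Encoding Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AER}{\forall\exists\R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\monus}{\mathbin{\dot{-}}}

\title{The Complexity of Recognizing TP-completable Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that it is $\AER$-complete to decide whether a pattern is TP-completable, that is, whether every partial totally positive matrix with that pattern has a totally positive completion. This holds even for patterns with exactly two specified entries in each row and column. Consequently, unless NP equals co-NP, neither completability nor non-completability has certificates that can be checked in polynomial time. We also prove Johnson's conjecture that every TN-completable pattern is TP-completable, where totally nonnegative data may, as usual, contain zeros. On TN-completable patterns, partial total positivity can be checked with a cubic number of arithmetic operations.
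\end{abstract}

\section{Background}

A real matrix is \textit{totally positive} (TP) when every minor is positive, and \textit{totally nonnegative} (TN) when no minor is negative. A \textit{pattern} labels each position of a rectangular array as specified ($*$) or unspecified ($?$). Assigning real \textit{data} to the specified positions gives a \textit{partial matrix}, and filling in the other positions gives a \textit{completion}. The data is \textit{partial TP} (\textit{partial TN}) when every fully specified minor is positive (nonnegative). A pattern is \textit{TP-completable} if all partial TP data with that pattern has a TP completion. \textit{TN-completable} patterns are defined in the same way.

Carter and Johnson \cite{CJ21} showed that checking partial TP is co-NP-complete, while a conventional matrix can be checked in cubic time. Their motivation was the completion problem, whose central question is which patterns make this check decisive, that is, which patterns are TP-completable. The answer is known for one unspecified entry \cite{FJS00}, for monotonically labeled block clique graphs \cite{JN09}, for $3$-by-$n$ patterns, where there are 13 obstructions up to symmetry \cite{CDJ21}, and for $4$-by-$4$ patterns, where there are 78 more \cite{CJ22}. We know of no earlier hardness result for the question.

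The class $\AER$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\in\R^n\ \exists y\in\R^{n'}\ \varphi(x,y)$, where $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. It contains NP, co-NP and $\Pi_2^p$, and it lies in PSPACE; see \cite{SS24}. In Section~\ref{main}, we prove that recognizing TP-completable patterns is $\AER$-complete. Checking partial TP is trivial on the patterns we construct, so the difficulty is separate from the one found in \cite{CJ21}. Section~\ref{limits} discusses what this means for characterizations by obstructions.

Johnson conjectured that the TN-completable patterns are properly contained in the TP-completable ones \cite{FFJM14}. The closest earlier result is that every TP obstruction detectable at a single unspecified entry contains a TN obstruction \cite{CJ22}. In Section~\ref{johnson}, we prove the conjecture. Both main proofs rest on a method of producing TP completions, which we give first, in Section~\ref{tools}.

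\section{TP Completions from TN Completions}
\label{tools}

View the positions of an $m$-by-$n$ matrix as the points of a grid, so that four neighboring positions bound a \textit{cell}. If $A$ has positive entries, the \textit{mass} of the rectangle with rows $i<i'$ and columns $j<j'$ is
\[ \log\frac{a_{ij}a_{i'j'}}{a_{ij'}a_{i'j}}. \]
This is the sum of the masses of the cells in the rectangle. These logarithmic coordinates are standard; see \cite{FFJM14}. Every real $(m-1)$-by-$(n-1)$ array $\mu$ is the array of cell masses of a positive matrix, namely $a_{ij}=\exp\sum_{k<i,\,l<j}\mu_{kl}$. This matrix is unique up to \textit{scaling}, meaning multiplication of rows and columns by positive numbers. We call $\mu$ a \textit{TN mass array} if the matrix is TN.

Deleting or repeating a line (row or column) of a TN matrix leaves it TN. Hence TN mass arrays are closed under taking contiguous subarrays, inserting zero lines, and merging two adjacent lines by adding them. In particular, an array with one positive entry and no other nonzero entries is a TN mass array.

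The array $\left[\begin{smallmatrix}a&p\\q&b\end{smallmatrix}\right]$ belongs to the matrix
\[ \begin{bmatrix} e^a&1&e^{-p}\\ 1&1&1\\ e^{-q}&1&e^b\end{bmatrix}. \]
Computing the determinant shows that, for $a,b,p,q\ge0$, it is a TN mass array if and only if
\begin{equation}\label{three}
(e^a-1)(e^b-1)\ge(1-e^{-p})(1-e^{-q}).
\end{equation}
We will use two observations about this inequality. It holds whenever $ab\ge pq$, since $e^a-1\ge a$ and $1-e^{-p}\le p$. Also, if it holds with $a,b=O(\varepsilon)$ as $\varepsilon\to0$, then $\min(p,q)=O(\varepsilon)$.

A cell \textit{precedes} another if it is weakly above it and weakly to its left. A set of cells precedes another if each cell of the first precedes each cell of the second. The next lemma is a form of the gluing of TN matrices at one entry used in \cite{JKL98}.

\begin{chain}
Let $\mu_1,\dots,\mu_k$ be TN mass arrays of the same size. If the support of $\mu_i$ precedes the support of $\mu_j$ whenever $i<j$, then $\mu_1+\dots+\mu_k$ is a TN mass array.
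\end{chain}
\begin{proof}
By induction, it is enough to treat two nonzero arrays. Choose a cell that follows the first support and precedes the second. Let $\nu_1$ be the part of $\mu_1$ weakly northwest of this cell and $\nu_2$ the part of $\mu_2$ weakly southeast of it. Then $\mu_1+\mu_2$ is obtained from the block diagonal array $\nu_1\oplus\nu_2$ by merging one pair of rows and one pair of columns, so it suffices to treat $\nu_1\oplus\nu_2$.

Let $B$ have mass array $\nu_1$ and ones in its last row and column, and let $C$ have mass array $\nu_2$ and ones in its first row and column. Identify the last entry of $B$ with the first entry of $C$, and put ones in all remaining positions. The resulting matrix has mass array $\nu_1\oplus\nu_2$. Each square submatrix has the form
\[ S=\begin{bmatrix}B'&J\\J&C'\end{bmatrix}, \]
where $B'$ and $C'$ are possibly empty submatrices of $B$ and $C$, and $J$ denotes a block of ones. Say $B'$ is $r$-by-$s$; by transposing, assume $r\ge s$. Write $\one$ for a column of ones. Bordering $B'$ with ones below and to the right gives a TN matrix, as does bordering $C'$ with ones above and to the left.

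If $r\ge s+2$, the first $r$ rows of $S$ have rank at most $s+1$, so $\det S=0$. If $r=s+1$, then
\[ \det S=\det\begin{bmatrix}B'&\one\end{bmatrix}\det\begin{bmatrix}\one^T\\C'\end{bmatrix}\ge0. \]
If $r=s$, put $\beta=\det(B'-J)$ and $\gamma=\det(C'-J)$. These are the determinants of the two bordered matrices. Fischer's inequality bounds the determinant of a TN matrix by the product of any two complementary principal minors \cite{FJ11}, so $0\le\beta\le\det B'$ and $0\le\gamma\le\det C'$. The identity $\det(X+J)=\det X+\one^T\operatorname{adj}(X)\one$, with $X=(B'-J)\oplus(C'-J)$, gives
\[ \det S=\beta\gamma+\gamma(\det B'-\beta)+\beta(\det C'-\gamma)\ge0. \qedhere \]
\end{proof}

A TN completion can be perturbed to a TP matrix, but the perturbation changes the data. A fixed point argument corrects this.

\begin{continuity}
Let $M$ be a partial matrix. Suppose all data $X$ in some neighborhood of $M$, with the same pattern, has a TN completion $A(X)$ that depends continuously on $X$. Then $M$ has a TP completion.
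\end{continuity}
\begin{proof}
We start with the usual proof of Whitney's density theorem \cite{Whi52,FJ11}. For $0<\varepsilon<1$, the $k$-by-$k$ matrix $F_k=(\varepsilon^{(i-j)^2})$ is TP, being a scaled Vandermonde matrix with increasing positive nodes. For an $m$-by-$n$ matrix $A$, let
\[ T_\varepsilon(A)=F_m(A+\varepsilon E_{11})F_n, \]
where $E_{11}$ is the matrix unit at position $(1,1)$. If $A$ is TN, so are $A+\varepsilon E_{11}$ and $T_\varepsilon(A)$. If also all minors of $A$ of order less than $k$ are positive, then the leading principal minors of $A+\varepsilon E_{11}$ of order at most $k$ are positive. By the Cauchy--Binet formula, all minors of $T_\varepsilon(A)$ of order at most $k$ are then positive. Thus the $\min(m,n)$-fold iterate $U_\varepsilon$ of $T_\varepsilon$ sends TN matrices to TP matrices. It is continuous, and it tends to the identity uniformly on compact sets as $\varepsilon\to0$.

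Let $\pi$ denote restriction to the specified positions, and fix a closed ball about $M$ within the given neighborhood. Since $\pi(A(X))=X$, for small $\varepsilon$ the continuous map
\[ X\mapsto M+X-\pi(U_\varepsilon(A(X))) \]
sends this ball into itself. By Brouwer's theorem it has a fixed point $X$, and $U_\varepsilon(A(X))$ is a TP completion of $M$.
\end{proof}

The \textit{graph} of a pattern is the bipartite graph whose vertices are the rows and columns and whose edges are the specified positions. If a positive matrix can be scaled to match given positive data, the scale factors can be found by solving along a fixed spanning forest of this graph, and they then vary continuously. So to apply the Continuity Lemma, it is enough to give a continuously varying TN mass array that matches the data up to scaling.

\section{TN-completable Patterns are TP-completable}
\label{johnson}

A \textit{subpattern} is obtained by deleting any rows and columns. Call a pattern \textit{tame} if it has no subpattern that is, up to transposition and rotation by $180^\circ$, one of the following, where $\circ$ may be either $*$ or $?$:
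\[
P_2=\begin{bmatrix}?&*\\ *&*\end{bmatrix},\qquad
P_3=\begin{bmatrix}?&*&\circ\\ ?&*&*\\ *&?&?\end{bmatrix},\qquad
P_4=\begin{bmatrix}*&*&*&?\\ *&*&*&*\\ *&*&*&*\\ \circ&*&*&*\end{bmatrix}.
\]

\begin{lemma}
Every TN-completable pattern is tame.
\end{lemma}
\begin{proof}
Partial TN data on a subpattern extends to the whole pattern by making all other specified entries zero. Hence subpatterns of TN-completable patterns are TN-completable. Consider the following data, where $\circ$ is $0$ if it is specified:
\[
\begin{bmatrix}?&1\\1&0\end{bmatrix},\qquad
\begin{bmatrix}?&1&\circ\\?&0&1\\1&?&?\end{bmatrix},\qquad
\begin{bmatrix}3&2&0&?\\2&3&2&0\\0&2&3&2\\\circ&0&2&3\end{bmatrix}.
\]
The first two are clearly partial TN. Every completion of the first has determinant $-1$. In a TN completion of the second, the leading $2$-by-$2$ minor forces $a_{21}=0$, and then the minor in rows $2,3$ and columns $1,3$ is $-1$.

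For the third, recall that each nonzero minor of a tridiagonal matrix is a product of off-diagonal entries and contiguous principal minors. With zeros in both corners, the contiguous principal minors of orders $1,2,3,4$ are $3,5,3,-11$. The full determinant is unspecified, so the data is partial TN. In a TN completion, the minor in rows $1,2$ and columns $3,4$ forces $a_{14}=0$, and likewise $a_{41}=0$, so the determinant is $-11$. Thus none of the three has a TN completion.
\end{proof}

\begin{theorem}
Every tame pattern is TP-completable.
\end{theorem}
\begin{proof}
\textbf{Components:} Let $x$ and $y$ be specified positions in the same component of the graph, with $x$ strictly northeast of $y$. We claim the other two corners of their rectangle are specified. Since $P_2$ is excluded, the only alternative is that both are unspecified. In that case, take a shortest path from an end of the edge $x$ to an end of the edge $y$, and add $x$ and $y$ to it. By minimality and bipartiteness, the result is an induced path. Any three consecutive edges are therefore the only specified positions of a $2$-by-$2$ subpattern, whose unspecified position must be northeast or southwest. So the steps from one position on the path to the next either all go right or down, or all go left or up. This contradicts the relative position of $x$ and $y$ and proves the claim.

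When discussing one component, we use only its own rows and columns. The claim implies that the specified positions in each of its lines form an interval. For example, suppose $(i,j_1)$, $(i,j_3)$ and $(i',j_2)$ are specified with $j_1<j_2<j_3$ and $i'\ne i$. Applying the claim to $(i',j_2)$ and one of the other two shows that $(i,j_2)$ is specified. Therefore:
\begin{enumerate}
\item[(A)] Within a component, if one specified position is strictly northeast of another, the whole block they span is specified.
\end{enumerate}
It follows that both ends of the row intervals move weakly right as we go down. Consecutive intervals overlap, by connectedness.

A \textit{face} is a fully specified $2$-by-$2$ block that is contiguous in its component. In the full grid, a face is a rectangle of one or more cells. Positive data is determined up to scaling by the masses of the faces. Indeed, suppose two sets of data have equal face masses and agree on the first $i$ rows of a component. Rescale row $i+1$ to match one entry of its overlap with row $i$. The face masses force agreement on the rest of the overlap, and the remaining entries lie in new columns, which may be rescaled.

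\textbf{Tiles:} A \textit{center} is the middle of a fully specified $3$-by-$3$ block that is contiguous in its component. If two opposite positions of a contiguous $2$-by-$2$ block are centers, then the surrounding $4$-by-$4$ block is specified, so all four positions are centers. This follows from the exclusion of $P_4$ for a northwest--southeast pair, and from (A) for the other pair.

Let $R$ be a maximal contiguous block of centers. No center outside $R$ is adjacent to $R$, even diagonally: repeated use of the last observation would supply a full line of centers along a side of $R$. So distinct maximal blocks neither meet nor touch. The faces with a corner in $R$ are exactly the faces of a fully specified block; call this set of faces a \textit{large tile}. Each face in no large tile forms a tile by itself. The tiles partition the faces, and we have:
\begin{enumerate}
\item[(B)] Within a component, if one face is in an earlier row and a later column of faces than another, they lie in the same large tile.
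\end{enumerate}
This holds because, by (A), the two faces span a specified block of size at least $3$-by-$3$, whose interior positions are centers.

\textbf{A cell for each face:} We choose one corner of each face $F$ as its \textit{anchor}. If $F$ is a tile by itself, take its southwest corner. If $F$ lies in a large tile, use its bottom row if $F$ is in the first row of faces of the tile, and its top row otherwise. Similarly, use its right column if $F$ is in the first column of faces, and its left column otherwise. The anchor is then a center. Let $c(F)$ be the cell of the full grid that lies in $F$ and touches the anchor.

Every anchor has a specified position above it in its column and another to its right in its row. Since $P_3$ is excluded, no specified position from another component is strictly southwest of an anchor.

It follows that $c(F)$ lies in no face $G\ne F$. This is clear if $G$ is in the same component as $F$. Otherwise, $G$ shares no line with $F$, so if $G$ contained $c(F)$, its southwest corner would be strictly southwest of the anchor of $F$.

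\textbf{Ordering the tiles:} Let $F$ and $G$ lie in different tiles. We show that one of $c(F)$, $c(G)$ precedes the other. If the components differ, then one anchor is strictly northwest of the other, which suffices. In a single component, by (B), we may assume $F$ is weakly northwest of $G$. Only two cases need checking.
\begin{itemize}
\item If they are in the same row of faces, then $c(F)$ precedes $c(G)$ unless the anchor of $G$ is on top. But then the face directly above $G$ is in the tile of $G$, and (B) puts $F$ in that tile.
\item If they are in the same column of faces, then $c(F)$ precedes $c(G)$ unless the anchor of $F$ is on the right. But then the face directly to the right of $F$ is in the tile of $F$, and (B) puts $G$ in that tile.
\end{itemize}

For a large tile $T$, the set $c(T)$ of chosen cells is a product of at least two rows and at least two columns of cells. A cell chosen for another tile is comparable with both the northeast and southwest members of $c(T)$, which are incomparable. So it precedes both or follows both, and hence precedes or follows all of $c(T)$. Now suppose $T'$ is another large tile, some $x'\in c(T')$ precedes a cell of $c(T)$, and some $x\in c(T)$ precedes a cell of $c(T')$. Then $x$ and $x'$ precede each other, which is impossible because they are distinct. Thus the sets $c(T)$, over all tiles, are linearly ordered by precedence.

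\textbf{The completion:} Suppose the data is positive and the block of each tile is TP. This is an open condition, satisfied by all partial TP data. For a tile $T$, let $\mu_T$ put the mass of each face $F\in T$ in the cell $c(F)$, and zero elsewhere. This is the mass array of a TP block with zero lines inserted. By the Chain Lemma, $\sum_T\mu_T$ is a TN mass array. It gives each face its prescribed mass, so it matches the data up to scaling, and it varies continuously with the data. The Continuity Lemma gives a TP completion.
\end{proof}

\begin{cor}[Johnson's conjecture]
The TN-completable patterns are properly contained in the TP-completable patterns.
\end{cor}
\begin{proof}
Containment follows from the lemma and the theorem. The pattern $P_2$ is not TN-completable, but it is TP-completable by choosing a large entry.
\end{proof}

The proof also shows that the hardness found in \cite{CJ21} does not arise on these patterns.

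\begin{cor}
On a tame $m$-by-$n$ pattern with $m\le n$, and in particular on a TN-completable one, partial TP can be checked with $O(m^2n)$ arithmetic operations.
\end{cor}
\begin{proof}
By the last step of the proof, it is enough to check that the entries are positive and the block of each tile is TP. The tiles can be found in $O(mn)$ steps. A $k$-by-$l$ block takes $O(kl\min(k,l))$ operations \cite{CJ21}, which is $O(m)$ per face, and there are fewer than $mn$ faces.
\end{proof}

\section{TP Completability is \texorpdfstring{$\AER$}{AER}-complete}
\label{main}

The \textsc{TP completability} problem asks whether a given pattern is TP-completable. We reduce from a problem shown to be complete by Schaefer and \v{S}tefankovi\v{c} \cite[Corollary 1.3]{SS24}.

\begin{fact}
It is $\AER$-complete to decide sentences
\[ \Phi:\qquad \forall X\in[-1,1]^n\ \exists Y\in[-1,1]^{n'}\ \varphi(X,Y), \]
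where $\varphi$ is built by conjunction and disjunction from non-strict inequalities between arithmetic terms in $0$, $1$ and the variables.
\end{fact}

We first put $\Phi$ in a form suited to inequality \eqref{three}. Throughout this section, implied constants may depend on $\Phi$ but not on the small parameter $t$.

\begin{encoding}
From $\Phi$ one can construct, in polynomial time, a vector $z$ of variables that includes $x_i^+$ and $x_i^-$ for $0\le i\le n$, a matrix $L$ with entries in $\{0,\pm1,\pm2\}$, and disjoint quadruples $(a,b,p,q)$ of variables of $z$ other than the $x_i^\pm$, such that:
\begin{enumerate}
\item[(i)] Each variable in a quadruple occurs in exactly one row of $Lz$, with coefficient $1$.
\item[(ii)] If $\Phi$ is true, then for every $\xi\in\R^{n+1}$ there is $z\ge0$ with $x^+-x^-=\xi$, $Lz=0$, and $ab\ge pq$ for each quadruple.
\item[(iii)] If $\Phi$ is false, there is $\xi^*\in\R^{n+1}$ for which no sequence $t\to0^+$ admits vectors $z=z(t)\ge0$ with $x^+-x^-=t\xi^*+O(t^2)$, $Lz=O(t^2)$, and \eqref{three} for each quadruple.
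\end{enumerate}
\end{encoding}
\begin{proof}
Write $\alpha\monus\beta=\max(\alpha-\beta,0)$. Substitute $X_i=1-(2\monus x_i)$ with $x_i\ge0$, and $Y_i=2y_i-1$ with $0\le y_i\le1$. Represent each subterm of $\varphi$ as a difference of two nonnegative quantities. Each arithmetic operation then takes a bounded number of additions and multiplications of nonnegative quantities, and each inequality takes the form $\alpha\monus\beta=0$. Conjunctions and disjunctions of such conditions are expressed by the vanishing of sums and products. We obtain a straight-line program $G$ of linear size, with inputs $1,x_i,y_i$ and operations $+,\times,\monus$, such that $\Phi$ is equivalent to
\[ \forall x\in[0,\infty)^n\ \exists y\in[0,1]^{n'}\quad G(x,y)=0. \]
The input $x_i$ is used only in the step $2\monus x_i$.

Now homogenize. Introduce nonnegative variables $o,x_i^\pm,y_i,y_i'$, write $u=x_0^+$, and impose
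\[ o=0,\qquad x_i^+x_i^-=o\cdot o,\qquad y_i+y_i'=u. \]
Let $u,x_i^+,y_i$ represent the inputs $1,x_i,y_i$. For a step of $G$ whose operands are represented by $\alpha$ and $\beta$, introduce a nonnegative variable $\gamma$ for the result. According to the operation, impose
\[ \gamma=\alpha+\beta,\qquad\text{or}\qquad \gamma u=\alpha\beta,\qquad\text{or}\qquad \gamma-\gamma'=\alpha-\beta\ \text{ and }\ \gamma\gamma'=o\cdot o, \]
where $\gamma'$ is another new nonnegative variable. Require the output variable to be $0$. Finally, split each equation between products into two inequalities. Write each as $ab\ge pq$ in four new variables, each tied to the variable it copies by a linear equation such as $a-\alpha=0$. Let $Lz=0$ collect all the linear equations. Then (i) holds.

For (ii), let $x^+$ and $x^-$ be the positive and negative parts of $\xi$. If $u>0$, choose a zero of $G$ with $x_i=x_i^+/u$, and multiply all values in its computation by $u$. If $u=0$, set all $y_i$, $y_i'$ and results of steps to $0$. In this case take $\gamma'=x_i^+$ in the step $2\monus x_i$, and $\gamma'=0$ elsewhere.

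For (iii), choose $x$ for which no $y$ works, let $\xi^*=(1,x)$, and suppose there is such a sequence. We show that $z=O(t)$. Since $o=O(t^2)$, inequality \eqref{three} gives $\min(x_i^+,x_i^-)=O(t^2)$, and also $\min(\gamma,\gamma')=O(t^2)$ at each $\monus$ step. Hence $u=t+O(t^2)$, and $x_i^\pm,y_i,y_i'$ are $O(t)$. Proceed along the program. At a $+$ or $\monus$ step, the new variables are $O(t)$ by the linear equation and the bound on the minimum. At a product step, \eqref{three} gives $(1-e^{-p})(1-e^{-q})=O(t^2)$ with $p=\gamma+O(t^2)$ and $q=t+O(t^2)$, so again $\gamma=O(t)$.

Thus $z/t$ has a limit point. This point satisfies $x^+-x^-=\xi^*$ and $Lz=0$, and dividing \eqref{three} by $t^2$ shows that it satisfies $ab\ge pq$ for each quadruple. So it satisfies all the equations imposed above, with $u=1$ and $x_i^+=x_i$. This gives a zero of $G(x,\cdot)$ in $[0,1]^{n'}$, a contradiction.
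\end{proof}

To represent linear forms in a pattern, we use the orthogonal cycles of Pach and Tardos \cite{PT06}, which were applied to TP completion in \cite{FFJM14}. A \textit{cycle} is an oriented closed polygonal curve, possibly crossing itself, whose sides are alternately horizontal and vertical. Take finitely many cycles such that no two sides lie on a common line. These lines are the rows and columns of a pattern whose specified positions are the corners of the cycles. Each line has exactly two specified positions.

For positive data, the \textit{value} of a cycle is the sum, over its horizontal sides, of the logarithm of the entry at the start minus the logarithm of the entry at the end. The graph of the pattern is a disjoint union of cycles, so the values may be prescribed arbitrarily and determine the data up to scaling. We orient the cycles with four sides clockwise and call them \textit{caps}. They give the only specified minors of order greater than one. Hence positive data is partial TP exactly when all caps have positive value.

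Let $\omega_C(c)$ be the clockwise winding number of a cycle $C$ about a cell $c$. In any positive completion with mass array $\mu$,
\begin{equation}\label{winding}
\text{value of }C=\sum_c\omega_C(c)\mu(c).
\end{equation}
Indeed, both sides are additive in $C$, and they agree on the boundary of a cell.

A pattern cannot fix the value of a cycle, so it cannot directly demand $Lz=0$. It must allow every right-hand side $\eta$. We handle this by adding a tolerance $\delta$ to the data. If $\|\eta\|_1\ge\delta$, there will be a completion for a trivial reason. If $\|\eta\|_1<\delta$, we will build a completion from an exact solution of $Lz=0$.

\begin{theorem}
\textsc{TP completability} is $\AER$-complete, even for patterns with exactly two specified entries in each row and column.
\end{theorem}
\begin{proof}
\textbf{The equations:} Given $\Phi$, apply the Encoding Lemma, and let $L$ have $k$ rows. Introduce further nonnegative variables $g_i^\pm$, $h_j^\pm$, $s$, $w$ and $\sigma_0,\dots,\sigma_k$, and consider
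\begin{align}
x_i^+-x_i^-+g_i^+-g_i^-&=\xi_i &&(0\le i\le n),\label{E1}\\
(Lz)_j+h_j^+-h_j^-+\sigma_j&=\eta_j &&(1\le j\le k),\label{E2}\\
\sum_{j=1}^k(h_j^++h_j^--\sigma_j)+s-w+\sigma_0&=\delta.\label{E3}
\end{align}
Arrange the variables other than the $\sigma_j$ into \textit{switches} $0,\dots,k$. Each switch has an upper and a lower list of \textit{items}, an item being a quadruple or a single variable. For $j\ge1$, the upper list of switch $j$ is $h_j^+$ and the lower list is $h_j^-$. The upper list of switch $0$ consists of the quadruples, the other variables of $z$, and $s$. Its lower list consists of the $g_i^\pm$ and $w$.

\textbf{The pattern:} Let $\ell$ be the greatest length of a list, $r=2\ell+1$, and $N=(k+1)(2r+1)$. Use coordinates in the plane with the first increasing downward and the second to the right. For $0\le i,j\le N$, \textit{block} $(i,j)$ is the square $[6i,6i+5]\times[6j,6j+5]$. The strips of width $1$ between consecutive rows or columns of blocks are \textit{streets}. Give each street a cap whose long sides run along the two edges of the street and whose short sides lie outside $[0,6N+5]^2$, on lines used for nothing else.

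Switch $j$ occupies the blocks with local indices from $0$ to $2r+1$, measured from block $(j(2r+1),j(2r+1))$. It has two caps, with sides on the center lines of streets. The first encloses the blocks with both local indices in $[1,r]$, and the second encloses those with both in $[r+1,2r]$. Assign the $i$th upper item to block $(2i,r+2i)$, the $i$th lower item to block $(r+2i,2i)$, and $\sigma_j$ to block $(r,1)$. Apart from a margin one block wide, a switch looks like this:
\[
\begin{array}{|c|c|}\hline
\text{first cap, containing }\sigma_j&\text{upper list}\\\hline
\text{lower list}&\text{second cap}\\\hline
\end{array}
\]
Each variable $v$ gets a rectangle $R_v$. For a single variable, this is its block. For a quadruple, identify its block with $[0,5]^2$ and put
\[ R_a=[0,3]^2,\qquad R_b=[2,5]^2,\qquad R_p=[0,1]\times[4,5],\qquad R_q=[4,5]\times[0,1]. \]

For each left-hand side $\sum_v\lambda_vv$ in \eqref{E1}--\eqref{E3}, we draw an \textit{equation cycle} whose winding number within the blocks is $\sum_v\lambda_v\chi_v$, where $\chi_v$ is the indicator function of $R_v$. To do so, enlarge each $R_v$ by moving its sides on the boundary of its block out to the center lines of the adjacent streets. The enlarged rectangle has a corner at a crossing of center lines. Starting at a fixed crossing, for each $v$ with $\lambda_v\ne0$, walk along center lines to such a corner. Go around the enlarged rectangle $|\lambda_v|$ times, clockwise if $\lambda_v>0$ and counterclockwise otherwise, and return by the same route.

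Wherever one of these curves reverses direction, which happens only at crossings, insert a perpendicular side of length zero. Then shift every side lying on a center line, including those of the switch caps, to its own nearby line inside the street. All sides now have positive length, and winding numbers within blocks are unchanged. The only sides entering blocks come from quadruples. By (i), these use each of the local lines $1,2,3,4$ once in each direction, and no two quadruples share a row or column of blocks. So no two sides lie on a common line.

The cycles therefore define a pattern $P$, constructed in polynomial time. Every block and every $R_v$ is a union of cells, except possibly the blocks on the outer border. Each equation cycle has winding numbers of both signs, so it has more than four sides. Thus partial TP data for $P$ amounts, up to scaling, to arbitrary positive values for the caps and arbitrary real values $(\xi,\eta,\delta)$ for the equation cycles.

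\textbf{If $\Phi$ is false, $P$ is not TP-completable:} Take $\xi^*$ from (iii). For $t>0$, give every cap the value $t^3$, and let $(\xi,\eta,\delta)=(t\xi^*,0,t^2)$. Suppose this data has a TP completion for every $t$. Set each variable $v$ equal to the mass of $R_v$ in that completion. All cells have positive mass, and the caps force the total mass of the streets, and each $\sigma_j$, to be $O(t^3)$. By \eqref{winding}, equations \eqref{E1}--\eqref{E3} hold up to errors $O(t^3)$.

Each quadruple satisfies \eqref{three}. To see this, apply \eqref{three} to the $3$-by-$3$ submatrix on the local lines $0,2,5$ of its block. Its northwest and southeast quadrants are contained in $R_a$ and $R_b$, and its other two quadrants contain $R_p$ and $R_q$. Increasing $a,b$ and decreasing $p,q$ preserves the inequality.

Next, for a switch, take the $3$-by-$3$ submatrix on the first edge of block row $1$ and the last edges of block rows $r$ and $2r$, with the corresponding columns. Its northwest and southeast quadrants are covered by the two caps and the streets, so they have mass $O(t^3)$. By \eqref{three}, one of the other quadrants has mass $O(t^3)$. Hence, in each switch, all variables of at least one list are $O(t^3)$.

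Suppose this is the upper list of switch $0$. Then \eqref{E2} gives $h_j^+-h_j^-=O(t^3)$, and switch $j$ gives $\min(h_j^+,h_j^-)=O(t^3)$. So the left side of \eqref{E3} is at most $O(t^3)$, while it must equal $t^2+O(t^3)$. This is impossible for small $t$.

Therefore $g_i^\pm$ and $w$ are $O(t^3)$ for all small $t$. Now \eqref{E3} gives $h_j^\pm=O(t^2)$, then \eqref{E2} gives $Lz=O(t^2)$, and \eqref{E1} gives $x^+-x^-=t\xi^*+O(t^3)$. This contradicts (iii).

\textbf{If $\Phi$ is true, $P$ is TP-completable:} Fix partial TP data $M$ with values $(\xi,\eta,\delta)$, and let $\varepsilon_j>0$ be the value of the first cap of switch $j$. For $j\ge1$, \textit{select} the upper list of switch $j$ if $\eta_j>0$, and the lower list otherwise. In switch $0$, select the upper list if $\delta>\|\eta\|_1$, and the lower list otherwise. Keep these selections for all data near $M$, whose values we mark with tildes.

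We first solve \eqref{E1}--\eqref{E3} continuously near $M$. Set all variables in unselected lists to $0$. Set $\sigma_j=0$ if the upper list of switch $j$ is selected, and $\sigma_j=\tilde\varepsilon_j$ otherwise. The remaining variables are chosen as follows.
\begin{enumerate}
\item If the upper list of switch $0$ is selected, take $z$ from (ii) for $\xi$. Increase $x^+$ and $x^-$ by the positive and negative parts of $\tilde\xi-\xi$, leaving the rest of $z$ fixed. If the lower list is selected, let $g^+$ and $g^-$ be the positive and negative parts of $\tilde\xi$. Either way, \eqref{E1} holds, each quadruple has $ab\ge pq$, and $Lz=0$ at $M$.
\item Solve \eqref{E2} for the selected one of $h_j^\pm$. At $M$, the result is $h_j^+=\eta_j>0$ or $h_j^-=\varepsilon_j-\eta_j>0$, and in both cases $h_j^++h_j^--\sigma_j=|\eta_j|$.
\item Solve \eqref{E3} for the selected one of $s$ and $w$. At $M$, the result is $s=\delta-\|\eta\|_1>0$ or $w=\varepsilon_0+\|\eta\|_1-\delta>0$.
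\end{enumerate}
All variables are thus continuous and nonnegative in a neighborhood of $M$.

It remains to realize this solution by a TN mass array. In a switch whose upper list is selected, follow the path of blocks that runs straight between successive terms of
\begin{gather*}
(0,0),\ (0,r),\ (1,r),\ (1,r+1),\ (2,r+1),\ (2,r+3),\ (4,r+3),\ (4,r+5),\ \dots,\\
(r-1,2r-2),\ (r-1,2r),\ (r+1,2r),\ (r+1,2r+1),\ (2r+1,2r+1).
\end{gather*}
If the lower list is selected, follow the transposed path. These paths join to form a path from block $(0,0)$ to block $(N,N)$ that moves only right and down. It visits every selected item and exactly one block in each switch cap. In the first cap of switch $j$, that block is $R_{\sigma_j}$ precisely when the lower list is selected.

Call a block \textit{empty} if it holds no variable and lies in no switch cap. All cycles have winding number zero on an empty block. Of any two consecutive blocks on the path, at least one is empty.

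Refine the path of blocks to a path $\Gamma$ of cells, again moving only right and down, that crosses straight from each block to the next. In the block of a selected quadruple, let $\Gamma$ pass through the northwest and southeast corner cells. This is possible because the path of blocks turns just before and just after that block. Now place masses as follows, with zero in all other cells.
\begin{itemize}
\item Each street is crossed once by $\Gamma$. Put the value of its cap in a cell of this crossing that borders an empty block. The line between that cell and the block carries only a side of this cap, so every other cycle has winding number zero about the cell.
\item Put the value of each switch cap in a cell of $\Gamma$ in the one block of that cap which the path visits.
\item Put the value of each selected single variable in a cell of $\Gamma$ in its block.
\item For a selected quadruple, put $a,p,q,b$ in the northwest, northeast, southwest and southeast corner cells of its block, respectively. Each of these unit squares lies in the rectangle of its own variable and in none of the other three.
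\end{itemize}
Every cap now encloses mass equal to its value, and every $R_v$ has mass $v$. The masses in the streets contribute nothing to the equation cycles. By \eqref{winding} and \eqref{E1}--\eqref{E3}, all cycles have their prescribed values, so the array matches the data up to scaling.

The four cells of a quadruple form a TN mass array, since $ab\ge pq$. Each other occupied cell forms one by itself. These pieces precede one another in the order of $\Gamma$, so the Chain Lemma shows that their sum is a TN mass array. It varies continuously with the data, and the Continuity Lemma gives a TP completion of $M$. This completes the proof of $\AER$-hardness.

\textbf{Membership in $\AER$:} By Fekete's criterion, a matrix is TP if its contiguous minors are positive \cite{FJ11}, and there are polynomially many of these. So a pattern is TP-completable exactly when, for all real data, there exists either a completion with positive contiguous minors or a nonpositive specified minor. The latter is the witness used in \cite{CJ21}. For each possible order, its rows and columns can be chosen by existentially quantified $0$-$1$ selection matrices, subject to a polynomial-size formula saying that the indices increase and the selected positions are specified. Determinants have division-free straight-line programs of polynomial size \cite{Ber84}, whose intermediate values can also be quantified existentially. This gives a $\forall\exists$ sentence of polynomial length.
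\end{proof}

\section{Limits on Characterizing TP-completable Patterns}
\label{limits}

\begin{cor}
\textsc{TP completability} is $\Pi_2^p$-hard. Unless NP equals co-NP, it lies in neither NP nor co-NP.
\end{cor}
\begin{proof}
The first statement follows from $\Pi_2^p\subseteq\AER$. The problem is then both NP-hard and co-NP-hard, so membership in either class makes the two classes equal.
\end{proof}

In particular, unless NP equals co-NP, the non-completable patterns are not the patterns containing a member of some finite list, for any notion of containment that can be verified in polynomial time. The same is true of an infinite list recognizable in polynomial time, provided a contained pattern is no larger than the pattern containing it.

One limitation holds without any complexity assumption. The \textit{variability} of a non-completable pattern is the least size of a set $U$ of unspecified positions to which some partial TP data cannot be extended while staying partial TP. Carter and Johnson conjectured that it is unbounded \cite{CJ22}. A single cycle confirms this.

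\begin{theorem}
For $n\ge3$, the $n$-by-$n$ pattern whose specified positions are the diagonal, the superdiagonal and $(n,1)$ is not TP-completable and has variability at least $n/4$.
\end{theorem}
\begin{proof}
The specified positions are the corners of a simple cycle. Data consisting of ones is partial TP and gives this cycle the value $0$, so by \eqref{winding} it has no TP completion; this is a case of \cite[Theorem 6.1]{FFJM14}.

Now add to the graph a set $U$ of fewer than $n/4$ edges. Every $4$-cycle uses an edge of $U$. An original edge lying in a $4$-cycle is therefore among the first two edges met when following the original cycle, in one direction or the other, from an end of an edge of $U$. There are at most $8|U|<2n$ such edges. So some originally specified position lies in no specified minor of order greater than one. The other original edges form a tree. Given any positive data, scale a TP matrix to match it on this tree, and use the entries of that matrix on $U$. The result is partial TP.
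\end{proof}

\end{document}
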